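# Well-posed minimal solutions for locally convex cone-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Azizi Mayvan and Motallebi derived the existence of a minimal solution for a locally convex cone-valued function from a Caristi-type inequality, on a complete domain with a countable base. We prove a theorem that contains theirs. If the function is lower semicontinuous and the inequality holds with a tolerance in the order, it gives minimal solutions at which the problem is well-posed, and these dominate every feasible point up to any prescribed neighborhood. The base may have size $\kappa$ when the upper topology has a Baire-type property for $\kappa$, and the resulting bounds are sharp. In particular, every non-empty closed bounded subset of $(\ell_1)^\kappa$ has a strictly minimal point if and only if $\kappa$ is countable. For separable sets the exact condition is $\kappa<\mathfrak p$, and for sets with the countable chain condition it is Martin's axiom for $\kappa$.

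**Keywords** Locally convex cones · Well-posedness · Scalarization functions · Strictly minimal points · Martin's axiom

**Mathematics Subject Classification** 46N10 · 49K40 · 90C29 · 03E50

## 1 Introduction

The locally convex cones of Keimel and Roth [16] give one framework for vector-valued, set-valued and extended real-valued objectives. Azizi Mayvan and Motallebi studied optimization in this setting in [1,2]. Their existence theorem [2, Theorem 3.2] concerns a function $f$ on a complete subset of a separated locally convex cone with a countable base $\{u_n\}$. It gives a minimal solution below a bounded value $f(x_0)$, provided that below this value the sublevel sets are closed and, in the notation of Section 3,

$$\varphi^s_{u_n}(x,y)\le \xi_{v_n}(f(y))-\xi_{v_n}(f(x))\quad\text{whenever } f(x)\le f(y).\tag{1}$$

Well-posedness is treated there separately, at a solution that is already given.

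This theorem belongs to the line of minimal element theorems in [7,9,13,17], and for existence alone countability is known to be unnecessary (Mizoguchi [17]). Our question is whether the problem is *well-posed* at some minimal solution. For subsets of ordered vector spaces, such solutions are the strictly minimal points of Bednarczuk [3]. The closest results known to us use compactness or a cone with a bounded base in a normed space [3,6,8,10]. For a closed cone with a bounded base in a Banach space, Daniilidis, De Bernardi and Miglierina show that non-empty closed bounded convex sets have strictly minimal points [10, Proposition 3.5]. Density results such as those in [19] obtain well-posedness by perturbing the objective.

In Section 2 we introduce tolerance systems, which put minimality and well-posedness into one definition. In Section 3 we prove the main result, Theorem 3.1, which needs no convexity, compactness or perturbation. With zero tolerance it gives [2, Theorem 3.2]. With neighborhoods as tolerances it gives well-posed solutions, which (1) alone does not. We also replace the inequality by a weaker rank condition. For continuous functions and a countable base, this condition is necessary and sufficient for the conclusion to hold on all non-empty closed subsets. In Section 4 we show that the size of the base does matter for well-posedness, and we find the exact bounds.

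We recall the terminology of [16]. A *full locally convex cone* is a cone with a preorder $\le$, compatible with addition and multiplication by non-negative scalars, and a neighborhood system $\mathcal V$. The latter is a downward directed set of elements $v\ge0$, closed under sums and positive multiples. For each element $a$ and each $v\in\mathcal V$, one requires $0\le a+\rho v$ for some $\rho>0$. A *locally convex cone* $(\mathcal P,\mathcal V)$ is a subcone of a full one.

The sets $\{b:b\le a+v\}$ and $\{b:a\le b+v\}$ are the basic neighborhoods of $a$ in the *upper* and *lower* topologies. Their intersections give the *symmetric* topology. Write $a\preceq b$ if $a\le b+v$ for all $v\in\mathcal V$. The cone is *separated* if $\preceq$ is antisymmetric. A subset of $\mathcal V$ is a *base* if every $v\in\mathcal V$ lies above a positive multiple of one of its members.

A locally convex space $E$ ordered by a convex cone $K$ is a locally convex cone: $\mathcal V$ consists of the absolutely convex $0$-neighborhoods, and $a\le b+v$ means $a\in b+v-K$. When $E$ serves as a domain we order it by equality, so that all three topologies are its given topology.

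## 2 Optimization problems and well-posed solutions

In this section we define the solutions to be found and the topological conditions used to find them. Throughout, $X$ is a non-empty Hausdorff space, $f:X\to(\mathcal P,\mathcal V)$ is a function and $\kappa$ is an infinite cardinal. A bar denotes closure in $X$. A point $\hat x$ is a *minimal solution* if $f(x)\le f(\hat x)$ implies $f(\hat x)\le f(x)$.

A *tolerance system* is a non-empty downward directed set $\mathcal T\subseteq\mathcal V\cup\{0\}$ that is closed under positive multiples. For $y\in X$ and $t\in\mathcal T$ put

$$S_t(y)=\{x\in X:f(x)\le f(y)+t\},\qquad S(y)=\bigcap_{t\in\mathcal T}S_t(y).$$

Then $y\in S(y)$, and $x\in S(y)$ implies $S(x)\subseteq S(y)$.

Let $\tau$ be the topology whose open sets are those that contain some $S_t(y)$ with each of their points $y$. The set $\bigcup_{0<\lambda<1}S_{\lambda t}(y)$ is $\tau$-open and lies in $S_t(y)$. Hence the sets $S_t(y)$ form a $\tau$-neighborhood base at $y$. For $\mathcal T=\mathcal V$, the topology $\tau$ is the inverse image under $f$ of the upper topology.

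**Definition 2.1** A point $\hat x$ is a *$\mathcal T$-well-posed solution* if each neighborhood of $\hat x$ in $X$ contains some $S_t(\hat x)$. We denote the set of these points by $W(X,f,\mathcal T)$.

**Remark 2.1** Such a point satisfies $S(\hat x)=\{\hat x\}$, so it is a minimal solution. There are three principal cases.

(i) For $\mathcal T=\{0\}$, the definition says that $f(x)\le f(\hat x)$ only for $x=\hat x$.

(ii) For $\mathcal T=\mathcal V$, it says that $x_i\to\hat x$ for every net such that $f(x_i)\to f(\hat x)$ in the upper topology. This is well-posedness at $\hat x$ as in [2, Definition 2.1].

(iii) For $\mathcal T=\{\lambda v:\lambda>0\}$, it says that minimization of the scalar function $\varphi_{v,f(\hat x)}\circ f$ of Section 3 is Tykhonov well-posed.

If $f$ is the inclusion of $X$ in an ordered locally convex space, the $\mathcal V$-well-posed solutions are the *strictly minimal points* of $X$.

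Our closedness assumption is the following.

**(L)** For all $y\in X$ and $t\in\mathcal T$ there is $t'\in\mathcal T$ with $\overline{S_{t'}(y)}\subseteq S_t(y)$.

**Remark 2.2** Under (L), the set $S(y)=\bigcap_t\overline{S_t(y)}$ is closed. For $\mathcal T=\{0\}$, (L) says only that the sets $S_0(y)$ are closed. For $\mathcal T\subseteq\mathcal V$, it holds if $f$ is *lower semicontinuous*, that is, continuous into the lower topology. Indeed, for $x\in\overline{S_{t/2}(y)}$ there is then $x'\in S_{t/2}(y)$ with $f(x)\le f(x')+t/2\le f(y)+t$.

**Example 2.1** (i) Let $X=\mathbb N\subset\mathbb R$, enumerate the rationals as $(q_n)$, and put $f(n)=(q_n,-q_n)$ in $\mathbb R^2$ with its usual order. Distinct values are incomparable, so all hypotheses of [2, Theorem 3.2] hold. Yet $W(X,f,\mathcal V)=\emptyset$.

(ii) Let $e_0,e_1,\dots$ be the unit vectors of $\ell_1$, ordered coordinatewise. Following [10, Example 3.4], put

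$$g_0=0,\qquad g_n=\tfrac1n e_0-e_n\quad(n\ge1).$$

These vectors have norm at most $2$ and mutual distances at least $1$, and $\|g_n^+\|=1/n$ for $n\ge1$. They lie in the kernel of the strictly positive functional

$$\theta(a)=a(0)+\sum_{n\ge1}a(n)/n,$$

so they are pairwise incomparable. Thus $g_0$ is a minimal point of $\{g_n:n\ge0\}$, but it is not strictly minimal.

A *$\pi$-base* of a space is a family of non-empty open sets such that every non-empty open set contains one of them.

**Definition 2.2** A topology has *property* $B(\kappa)$ if, given a non-empty open set $G$ and a family of at most $\kappa$ $\pi$-bases of $G$, one can choose a member of each so that the chosen sets have the finite intersection property.

We use the following standard facts; see [4], [5, Section 7] and [11]. Write ccc for the countable chain condition.

- $\mathrm{MA}(\kappa)$ states that in every non-empty ccc partially ordered set, some filter meets each of any $\kappa$ given dense sets.
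- Its restriction to $\sigma$-centered partial orders is equivalent to $\kappa<\mathfrak p$, where $\mathfrak p$ is the pseudointersection number. One has $\aleph_1\le\mathfrak p\le2^{\aleph_0}$.
- Its restriction to countable partial orders is equivalent to $\kappa<\operatorname{cov}(\mathcal M)$, where $\operatorname{cov}(\mathcal M)$ is the least number of nowhere dense sets covering $[0,1]$.
- If $\mathrm{MA}(\kappa)$ fails, some non-empty ccc compact Hausdorff space is a union of $\kappa$ nowhere dense sets.
- Some non-empty separable compact Hausdorff space is a union of $\mathfrak p$ nowhere dense sets.

**Proposition 2.1** *A topology $\tau$ has property $B(\kappa)$ in each of the following cases:*

(a) *$\kappa=\aleph_0$;*

(b) *$\tau$ is ccc and $\mathrm{MA}(\kappa)$ holds;*

(c) *$\tau$ is separable and $\kappa<\mathfrak p$;*

(d) *$\tau$ is second countable and $\kappa<\operatorname{cov}(\mathcal M)$.*

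*Proof* In (a), choose a decreasing sequence of sets from the successive $\pi$-bases. In the other cases, order the non-empty open subsets of $G$ by inclusion, using only members of a countable base in (d). This partial order is ccc, $\sigma$-centered or countable, respectively. For each $\pi$-base, the elements contained in one of its members form a dense set. A filter meeting these dense sets gives the required choice. □

## 3 Scalarization functions and existence of well-posed solutions

In this section we prove the main theorem and examine its hypotheses. For $v\in\mathcal V$ and $a,b\in\mathcal P$, the scalarization functions of [1,2] are

$$\varphi_{v,b}(a)=\inf\{\lambda>0:a\le b+\lambda v\},\qquad \xi_v=\varphi_{v,0},\qquad \varphi_v^s(a,b)=\max\{\varphi_{v,b}(a),\varphi_{v,a}(b)\}.$$

From now on, $X$ is a non-empty subset of a separated locally convex cone $(\mathcal Q,\mathcal W)$ and carries the symmetric topology. For $u\in\mathcal W$ write $d_u=\varphi_u^s$. These $[0,\infty]$-valued pseudometrics generate the symmetric uniformity, and completeness refers to this uniformity. They satisfy $d_{\lambda u}=\lambda^{-1}d_u$, and $d_w\le d_u$ if $u\le w$. If $d_u(x,y)\le1$ for all $u$, then $x=y$. A set is *$u$-small* if its $d_u$-diameter is at most $2$.

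Consider two conditions. The first is the form of (1) with tolerance.

**(C)** For each $u\in\mathcal W$ there are $v\in\mathcal V$, $b\in\mathcal P$ and $t\in\mathcal T$ such that $\psi=\varphi_{v,b}\circ f$ is finite on $X$ and

$$d_u(x,y)\le\psi(y)-\psi(x)+\tfrac12\quad\text{whenever }f(x)\le f(y)+t.$$

**(R)** For each $u\in\mathcal W$ there is an ordinal-valued function $r_u$ on $X$ such that every $y\in X$ has a tolerance $t\in\mathcal T$ for which

$$x\in S_t(y),\quad d_u(x,y)>1\quad\Longrightarrow\quad r_u(x)<r_u(y).$$

**Remark 3.1** Condition (C) implies (R) with $r_u=\lfloor2\psi\rfloor$, because $x\in S_t(y)$ and $d_u(x,y)>1$ force $\psi(x)<\psi(y)-\frac12$.

The converse fails. Let $X=\{0,1,2,\dots\}\subset\mathbb R$ and $\mathcal P=\mathbb R$, with $f(0)=1$ and $f(n)=1-1/n$ for $n\ge1$. For $\mathcal T=\{0\}$ or $\mathcal V$, the ranks $r_u(0)=\omega$ and $r_u(n)=n$ satisfy (R). Condition (C) fails for $u=[-1,1]$ at the pairs $(n,n+1)$ with $n$ large.

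The next notion is a version of Frolík's complete families of covers [12].

**Definition 3.1** The set $X$ is *$\kappa$-complete* if there is a non-empty $\mathcal U\subseteq\mathcal W$ with $|\mathcal U|\le\kappa$ and the following property. Whenever a family of subsets of $X$ has the finite intersection property and contains a $u$-small set for each $u\in\mathcal U$, the closures of its members have a common point.

**Remark 3.2** If $X$ is complete and $\mathcal W$ has a base of size at most $\kappa$, then $X$ is $\kappa$-complete. Let $\mathcal U$ consist of the elements $u/n$ with $u$ in the base and $n\ge1$. A family as in Definition 3.1 then generates a Cauchy filter, whose limit lies in all the closures.

**Theorem 3.1** *Let $X$ be $\kappa$-complete, let $f$ satisfy* (L) *and* (R), *and let $\tau$ have property $B(\kappa)$. Then $W(X,f,\mathcal T)$ is $\tau$-dense in $X$. That is, for every $x_0\in X$ and $t\in\mathcal T$ there is a $\mathcal T$-well-posed solution $\hat x$ with*

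$$f(\hat x)\le f(x_0)+t.$$

The first two steps of the proof adapt the fragmentability method of Jayne and Rogers [15].

*Proof* Let $\mathcal U$ be as in Definition 3.1 and fix a non-empty $\tau$-open set $G$.

*Step 1: small open sets.* Let $u\in\mathcal W$ and let $G'$ be non-empty and $\tau$-open. Choose $y\in G'$ with least $r_u(y)$. Since $\mathcal T$ is directed, there is a tolerance $t$ as in (R) with $S_t(y)\subseteq G'$. By the choice of $y$, we have $d_u(x,y)\le1$ for all $x\in S_t(y)$. Thus the $\tau$-interior $H$ of $S_t(y)$ is a $u$-small $\tau$-open subset of $G'$ containing $y$. By (L), $H$ contains the closure of a non-empty $\tau$-open set.

*Step 2: a common point.* For $u\in\mathcal U$, consider the non-empty $\tau$-open sets whose closure lies in a $u$-small $\tau$-open subset of $G$. By Step 1 they form a $\pi$-base of $G$. Property $B(\kappa)$ therefore gives $\tau$-open sets $G_u,H_u$ such that

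$$\overline{G_u}\subseteq H_u\subseteq G,$$

each $H_u$ is $u$-small, and $(G_u)_{u\in\mathcal U}$ has the finite intersection property. By $\kappa$-completeness there is $y\in\bigcap_u\overline{G_u}$. Since the $H_u$ are $\tau$-open,

$$S(y)\subseteq\bigcap_{u\in\mathcal U}H_u\subseteq G.\tag{2}$$

*Step 3: a minimal solution.* The set $S(y)$ is closed, and by (2) all its subsets are $u$-small for every $u\in\mathcal U$. Definition 3.1, applied to families of its closed subsets, shows that it is compact.

Hence every non-empty chain in $\{S(z):z\in S(y)\}$ has a common point $z'$, and $S(z')$ is a lower bound for the chain. By Zorn's lemma there is $\hat x\in S(y)$ with $S(\hat x)$ minimal under inclusion.

Let $x\in S(\hat x)$. Then $S(x)=S(\hat x)$, so $\hat x\in S(x)$. If $d_u(x,\hat x)>1$ for some $u\in\mathcal W$, then (R) gives $r_u(x)<r_u(\hat x)<r_u(x)$, which is impossible. Therefore $S(\hat x)=\{\hat x\}$.

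*Step 4: well-posedness.* Suppose that an open neighborhood $U$ of $\hat x$ contains no $S_t(\hat x)$. The sets $S_t(\hat x)\setminus U$, $t\in\mathcal T$, then have the finite intersection property. For each $u\in\mathcal U$, one of them lies in $H_u$ by (2), and so is $u$-small. Their closures thus have a common point. By (L) this point lies in $S(\hat x)\setminus U$, which is empty. This contradiction shows that $\hat x\in G\cap W(X,f,\mathcal T)$. □

**Corollary 3.1** *Let $X$ be complete and let $\mathcal W$ have a base of size at most $\kappa$. Let $f$ be lower semicontinuous and satisfy* (C), *or only* (R), *with $\mathcal T=\mathcal V$. Assume one of* (a)–(d) *of Proposition 2.1. Then for every $x_0\in X$ and $v\in\mathcal V$ there is a minimal solution $\hat x$ with $f(\hat x)\le f(x_0)+v$ at which the problem is well-posed. Moreover, $W(X,f,\mathcal V)$ is an intersection of at most $\kappa$ dense $\tau$-open sets.*

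*Proof* Theorem 3.1 applies by Proposition 2.1 and Remarks 2.2, 3.1 and 3.2. With $\mathcal U$ as in Remark 3.2, a point is a well-posed solution exactly when, for each $u\in\mathcal U$, it lies in the union of the $u$-small $\tau$-open sets. These unions are $\tau$-dense by Step 1. □

No restriction is placed on the size of $\mathcal V$.

**Remark 3.3** (i) Theorem 3.1 contains [2, Theorem 3.2]. Under the hypotheses of that theorem, take $\mathcal T=\{0\}$ and $\kappa=\aleph_0$, and restrict $f$ to $X_0=S_0(x_0)$. Sets closed in the lower topology are symmetrically closed, so $X_0$ is complete and (L) holds. Since $f(x_0)$ is bounded, all functions $\xi_v\circ f$ are finite on $X_0$. If $\lambda u_n\le u$, then (1) gives (C) for $u$ with $v=\lambda v_n$ and $b=0$. The resulting solution is minimal in $X$, because $X_0$ contains every point whose value lies below a value taken on $X_0$.

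(ii) For minimality alone, completeness, (L) and (R) suffice for a base of any size. This is essentially the argument of [7,17]. Let $\{S(z):z\in A\}$ be a non-empty chain. If $z$ minimizes $r_u$ on $A$, then $A\cap S(z)$ is $u$-small. So the sets $A\cap S(z)$ generate a Cauchy filter, whose limit is a common point of the chain. The rest of Step 3 is unchanged.

Next we show that (R) is the right hypothesis for continuous functions. The transfinite exhaustion in the proof is familiar from the theory of fragmentable spaces; compare [18].

**Theorem 3.2** *Let $X$ be complete, let $\mathcal W$ have a countable base, let $\mathcal T\subseteq\mathcal V$, and let $f$ be continuous for the symmetric topologies. The following are equivalent:*

(a) *$f$ satisfies* (R);

(b) *$W(A,f|_A,\mathcal T)$ is $\tau$-dense in $A$ for every non-empty closed $A\subseteq X$;*

(c) *$W(A,f|_A,\mathcal T)\ne\emptyset$ for every non-empty closed $A\subseteq X$.*

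*Proof* Completeness, continuity and (R) pass to closed subsets, so (a) implies (b) by Theorem 3.1. Clearly (b) implies (c).

Assume (c) and fix $u\in\mathcal W$. Let $A\subseteq X$ be any non-empty set. There are $\hat x\in\overline A$ and $t\in\mathcal T$ such that $d_u(x,\hat x)<\frac12$ for $x\in\overline A\cap S_t(\hat x)$. By continuity, $S_{t/2}(\hat x)$ is a neighborhood of $\hat x$ in $X$, so it contains some $y\in A$. Since $S_{t/2}(y)\subseteq S_t(\hat x)$,

$$d_u(x,y)\le1\quad\text{for all }x\in A\cap S_{t/2}(y).\tag{3}$$

By transfinite recursion, choose such a point $y_\gamma$ in $A_\gamma=X\setminus\{y_\delta:\delta<\gamma\}$ until $X$ is exhausted. By (3), the function $r_u(y_\gamma)=\gamma$ satisfies (R). □

When the Caristi inequality comes from an ordering cone, the tolerance is automatic. A convex cone $K$ in a locally convex space is *nuclear* [14] if for each continuous seminorm $p$ there is a continuous linear functional $\ell$ with $p\le\ell$ on $K$. A cone with a bounded base in a normed space is nuclear.

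**Proposition 3.1** *Let $E$ be a Hausdorff locally convex space ordered by a nuclear cone $K\ne\{0\}$. For every non-empty bounded $X\subseteq E$, the inclusion $X\to E$ satisfies* (L) *and* (C) *with $\mathcal T=\mathcal V$.*

*Proof* Continuity gives (L). Given $u$, choose a continuous seminorm $p$, not identically zero on $K$, with $d_u(x,y)\le p(x-y)$. Take $\ell$ with $p\le\ell$ on $K$, and $b\in E$ with $\ell(b)\le\inf\ell(X)$. For $v=\{|\ell|\le1\}$ we have $\lambda v-K=\{\ell\le\lambda\}$. Hence $\varphi_{v,b}(x)=\ell(x)-\ell(b)$ on $X$.

Put $t=\{z:p(z)+|\ell(z)|\le\frac12\}$. If $x=y+z-k$ with $z\in t$ and $k\in K$, then

$$p(x-y)\le p(z)+\ell(k)=\ell(y)-\ell(x)+p(z)+\ell(z)\le\ell(y)-\ell(x)+\tfrac12.\qquad\square$$

Thus Corollary 3.1 yields strictly minimal points of complete bounded sets without convexity or normability. Example 2.1(ii) shows that the term $v$ in its conclusion cannot be omitted.

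Quasi-convexity together with weak compactness removes every restriction on the base. In view of Proposition 3.1, the next theorem extends [10, Theorem 3.2(i)].

**Theorem 3.3** *Let $X$ be a weakly compact convex subset of a Hausdorff locally convex space. Let $f$ be lower semicontinuous and satisfy* (C) *with $\mathcal T=\mathcal V$, and let all sets $\{x:f(x)\le b+v\}$ with $b\in\mathcal P$, $v\in\mathcal V$ be convex. If $\hat x\in X$ is such that $f(x)\preceq f(\hat x)$ implies $f(\hat x)\preceq f(x)$, then $\hat x\in W(X,f,\mathcal V)$.*

*Proof* As in Step 3, $S(\hat x)=\{\hat x\}$. The sublevel sets of every $\varphi_{v,b}\circ f$ are convex, and they are closed by the argument of Remark 2.2. Hence they are weakly compact. Given $u$, take $\psi$ and $t$ from (C). The weakly compact sets

$$C_w=\{x\in X:\varphi_{w,f(\hat x)}(f(x))\le1,\ \psi(x)\le\psi(\hat x)-\tfrac12\},\qquad w\in\mathcal V,$$

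are directed downward. A common point would lie in $S(\hat x)$ and differ from $\hat x$, so $C_w=\emptyset$ for some $w\le t$. By (C), $d_u(x,\hat x)<1$ for all $x\in S_w(\hat x)$. □

## 4 The size of the base

In this section we show that the restrictions on $\kappa$ are exact, even for linear objectives. Let $E$ be a product of spaces $\ell_1(J)$, with the product topology and the coordinatewise order. Each continuous seminorm is dominated by a multiple of a finite sum of factor norms. On the positive cone such a sum agrees with a continuous linear functional, so this cone is nuclear.

For a non-empty closed bounded $X\subseteq E$ we take $f$ to be the inclusion and $\mathcal T=\mathcal V$. Then $X$ is complete, and (L) and (C) hold by Proposition 3.1. We have $a\le a^+$, and $a\le z$ implies $0\le a^+\le|z|$. Therefore

$$x_i\to x\text{ in }\tau\quad\Longleftrightarrow\quad(x_i-x)^+\to0\text{ in }E.\tag{4}$$

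In particular, adding zero coordinates changes neither $\tau$ nor the strictly minimal points.

**Proposition 4.1** *Let $Z$ be a non-empty compact Hausdorff space and let $O_\alpha$, $\alpha<\kappa$, be dense open subsets. There are a closed bounded $\kappa$-complete set $X$ in a product of spaces $\ell_1(J)$ and a homeomorphism $\Phi:Z\to(X,\tau)$ such that every point of $X$ is minimal and*

$$W(X,f,\mathcal V)\subseteq\Phi\Big(\bigcap_{\alpha<\kappa}O_\alpha\Big).$$

*If $Z$ is metrizable, one can arrange equality and $X\subseteq(\ell_1)^\kappa$.*

*Proof* Choose a maximal disjoint family of non-empty cozero sets of $Z$ contained in $O_\alpha$. Its union $O'_\alpha$ is open and dense. If $Z$ is metrizable, use the family $\{O_\alpha\}$.

For a continuous $h\ge0$, the functions $\min(1,nh)-\min(1,(n-1)h)$, $n\ge1$, are continuous and non-negative, and their sum is the indicator of $\{h>0\}$. So there are continuous functions $h_j\ge0$, $j\in J_\alpha$, with sum $1_{O'_\alpha}$. Put $H_\alpha(z)=(h_j(z))_j\in\ell_1(J_\alpha)$. For every $z\in Z$,

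$$\|(H_\alpha(z)-H_\alpha(z'))^+\|\to0\quad\text{as }z'\to z,\tag{5}$$

because the $j$-th term tends to zero and is bounded by $h_j(z)$, and these bounds are summable. Also,

$$\|H_\alpha(z')-H_\alpha(z)\|=1_{O'_\alpha}(z')-1_{O'_\alpha}(z)+2\|(H_\alpha(z)-H_\alpha(z'))^+\|.$$

Since $O'_\alpha$ is open and dense, $H_\alpha$ is norm continuous exactly at the points of $O'_\alpha$.

Take a family $D=-D$ of continuous real functions separating the points of $Z$, countable if $Z$ is metrizable. Define

$$\Phi(z)=\big((c(z))_{c\in D},(-H_\alpha(z))_{\alpha<\kappa}\big)\in E=\mathbb R^D\times\prod_{\alpha<\kappa}\ell_1(J_\alpha),\qquad X=\Phi(Z).$$

The set $X$ is bounded. It is compact for the coarser Hausdorff topology of convergence of all scalar coordinates, so it is closed in $E$.

Let $\mathcal U$ consist of the neighborhoods $\{x:\|x_\alpha\|\le1/n\}$. A family as in Definition 3.1 extends to an ultrafilter on $X$. This ultrafilter is Cauchy in each factor $\ell_1(J_\alpha)$, and it converges in each factor $\mathbb R$ by boundedness. Hence it converges in $X$, and $X$ is $\kappa$-complete.

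By (4) and (5), $\Phi:Z\to(X,\tau)$ is continuous. Conversely, suppose $\Phi(z_i)\to\Phi(z)$ in $\tau$. Since $D=-D$, we get $c(z_i)\to c(z)$ for all $c\in D$, and compactness gives $z_i\to z$. Thus $\Phi$ is a homeomorphism. Likewise $\Phi(z')\le\Phi(z)$ forces $z'=z$, so all points of $X$ are minimal.

It follows that $\Phi(z)$ is strictly minimal exactly when $\Phi:Z\to E$ is continuous at $z$, that is, when $z\in\bigcap_\alpha O'_\alpha$. In the metrizable case $O'_\alpha=O_\alpha$, and $D$ and all $J_\alpha$ are countable. Adding zero coordinates then places $X$ in $(\ell_1)^\kappa$. □

**Theorem 4.1** *For a non-empty compact Hausdorff space $Z$ the following are equivalent:*

(a) *$Z$ has property $B(\kappa)$;*

(b) *$W(X,f,\mathcal T)$ is $\tau$-dense whenever $X$ is $\kappa$-complete, $f$ satisfies* (L) *and* (R), *and $(X,\tau)$ is homeomorphic to $Z$;*

(c) *every intersection of $\kappa$ dense open subsets of $Z$ is dense.*

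*The same holds with* (C) *in place of* (R).

*Proof* With either condition, (a) implies (b) by Theorem 3.1, and (b) implies (c) by Proposition 4.1. Assume (c), and let $\mathcal B_\alpha$, $\alpha<\kappa$, be $\pi$-bases of a non-empty open set $G\subseteq Z$. The open sets $(Z\setminus\operatorname{cl}_Z G)\cup\bigcup\mathcal B_\alpha$ are dense, so they have a common point in $G$. Choose from each $\mathcal B_\alpha$ a member containing this point. □

Finally, each case of Corollary 3.1 is sharp. In (b) and (c) below, the conditions on $X$ refer to the product topology, so they are stronger than the same conditions on $\tau$.

**Theorem 4.2** *Let $X$ range over the non-empty closed bounded subsets of $(\ell_1)^\kappa$.*

(a) *Every $X$ has a strictly minimal point if and only if $\kappa=\aleph_0$. The same is true if only convex $X$ are considered.*

(b) *Every ccc $X$ has a strictly minimal point if and only if $\mathrm{MA}(\kappa)$ holds.*

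(c) *Every separable $X$ has a strictly minimal point if and only if $\kappa<\mathfrak p$.*

(d) *Every $X$ with second countable $\tau$ has a strictly minimal point if and only if $\kappa<\operatorname{cov}(\mathcal M)$.*

*In the affirmative cases the strictly minimal points are $\tau$-dense. In the other cases there is a counterexample all of whose points are minimal.*

*Proof* The space $(\ell_1)^\kappa$ has a base of $0$-neighborhoods of size $\kappa$, and $\tau$ is coarser than the product topology. So the affirmative assertions follow from Corollary 3.1. For the converse in (d), apply Proposition 4.1 to $\kappa$ dense open subsets of $[0,1]$ with empty intersection.

The remaining counterexamples lie in $(\ker\theta)^\kappa$, with $\theta$ as in Example 2.1(ii). Hence all their points are minimal.

*The converse in* (a). We use a convex version of a construction of Stone [20]. Let $\kappa$ be uncountable. Consider the non-negative matrices $(a_{\alpha n})_{\alpha<\kappa,\,n\ge1}$ whose row sums and column sums are at most $1$. Let $X$ consist of the corresponding points

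$$x=(x_\alpha)_{\alpha<\kappa},\qquad x_\alpha=\sum_{n\ge1}a_{\alpha n}g_n.$$

This set is convex and bounded. It is closed, since it is defined by the equations $\theta(x_\alpha)=0$ and by non-strict inequalities for finite sums of the coordinates $a_{\alpha n}=-x_\alpha(n)$.

Let $x\in X$. Each column of its matrix has countable support, so some row $\beta$ is zero. Replace the $n$-th column by the column with $1$ in row $\beta$ and $0$ elsewhere. This gives a point $x^n\in X$ with

$$x^n_\beta-x_\beta=g_n,\qquad x^n_\alpha-x_\alpha=-a_{\alpha n}g_n\to0\quad(\alpha\ne\beta).$$

By (4), $x^n\to x$ in $\tau$. Since $\|g_n\|\ge1$, the point $x$ is not strictly minimal.

*The converses in* (b) *and* (c). In (c) we may assume $\kappa=\mathfrak p$, since zero coordinates can be added. Take a non-empty compact Hausdorff space $Z=\bigcup_{\alpha<\kappa}N_\alpha$ with each $N_\alpha$ closed and nowhere dense. We take $Z$ ccc in (b), and separable (hence ccc) in (c).

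For each $\alpha$, choose a maximal disjoint family of non-empty open sets whose closures miss $N_\alpha$. It is countable and has dense union. List it as $(G_{\alpha,n})_{n\ge1}$, repeating each member infinitely often, and put $G_{\alpha,0}=Z$. With $\omega=\{0,1,\dots\}$ discrete, define

$$\Sigma=\{\sigma\in\omega^\kappa:(G_{\alpha,\sigma(\alpha)})_{\alpha<\kappa}\text{ has the finite intersection property}\},$$

$$X=\{(g_{\sigma(\alpha)})_{\alpha<\kappa}:\sigma\in\Sigma\}.$$

The set $\Sigma$ is closed in $\omega^\kappa$ and contains $0$. The vectors $g_n$ are bounded and $1$-separated, so $X$ is closed, bounded and homeomorphic to $\Sigma$.

Let $x\in X$ correspond to $\sigma$. Then $\sigma(\beta)=0$ for some $\beta$. Otherwise compactness would give a point in the closures of all $G_{\alpha,\sigma(\alpha)}$, and this point would lie in no $N_\alpha$.

Let $F\subseteq\kappa\setminus\{\beta\}$ be finite. The non-empty open set $\bigcap_{\alpha\in F}G_{\alpha,\sigma(\alpha)}$ meets $G_{\beta,n}$ for arbitrarily large $n$. For such $n\ge1$, the function equal to $\sigma$ on $F$, to $n$ at $\beta$, and to $0$ elsewhere belongs to $\Sigma$. The corresponding point $x'\in X$ satisfies

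$$x'_\alpha=x_\alpha\quad(\alpha\in F),\qquad\|(x'_\beta-x_\beta)^+\|=1/n,\qquad\|x'_\beta-x_\beta\|\ge1.$$

By (4), every $\tau$-neighborhood of $x$ contains such a point. Hence $x$ is not strictly minimal.

We check that $\Sigma$ is ccc. A non-empty basic open subset of $\Sigma$ is determined by a finite partial function $p$ from $\kappa$ to $\omega$ for which

$$G(p)=\bigcap_{\alpha\in\operatorname{dom}p}G_{\alpha,p(\alpha)}\ne\emptyset.$$

Given uncountably many such functions, the $\Delta$-system lemma yields uncountably many that pairwise agree on their common domains. Since $Z$ is ccc, two of these, $p$ and $q$, satisfy $G(p)\cap G(q)\ne\emptyset$. The extension of $p\cup q$ by zero lies in $\Sigma$ and in both basic sets. This proves (b).

In (c), let $\{z_k:k\ge1\}$ be dense in $Z$ and put

$$\Sigma_k=\prod_{\alpha<\kappa}\{n\in\omega:z_k\in G_{\alpha,n}\}\subseteq\Sigma.$$

Each $\Sigma_k$ is a product of at most $2^{\aleph_0}$ non-empty countable spaces, so it is separable by the Hewitt–Marczewski–Pondiczery theorem. Every non-empty $G(p)$ contains some $z_k$, and then the extension of $p$ by zero lies in $\Sigma_k$. Thus $\bigcup_k\Sigma_k$ is dense in $\Sigma$, and $X$ is separable. □

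**Corollary 4.1** *If ZFC is consistent, it does not decide whether every non-empty separable closed bounded subset of $(\ell_1)^{\aleph_1}$ has a strictly minimal point.*

*Proof* By Theorem 4.2(c), the statement is equivalent to $\aleph_1<\mathfrak p$. This holds under $\mathrm{MA}(\aleph_1)$ and fails under the continuum hypothesis. Both are relatively consistent with ZFC. □

## References

1. A. Azizi Mayvan, M.R. Motallebi, Pointwise well-posedness and scalarization of optimization problems for locally convex cone-valued functions, Filomat **34**, 1571–1579 (2020)
2. A. Azizi Mayvan, M.R. Motallebi, Optimization problems for locally convex cone-valued functions, Indian J. Pure Appl. Math. **53**, 865–874 (2022)
3. E.M. Bednarczuk, Stability analysis for parametric vector optimization problems, Dissertationes Math. **442** (2007)
4. M.G. Bell, On the combinatorial principle $P(\mathfrak c)$, Fund. Math. **114**, 149–157 (1981)
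5. A. Blass, Combinatorial cardinal characteristics of the continuum, in: Handbook of Set Theory, 395–489, Springer, Dordrecht (2010)
6. J.M. Borwein, D. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. **338**, 105–122 (1993)
7. A. Brøndsted, On a lemma of Bishop and Phelps, Pacific J. Math. **55**, 335–341 (1974)
8. E. Casini, E. Miglierina, The geometry of strict maximality, SIAM J. Optim. **20**, 3146–3160 (2010)
9. S. Cobzaş, Ekeland variational principle and its equivalents in $T_1$-quasi-uniform spaces, arXiv:2012.02624
10. A. Daniilidis, C.A. De Bernardi, E. Miglierina, ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509
11. D.H. Fremlin, Consequences of Martin's Axiom, Cambridge University Press, Cambridge (1984)
12. Z. Frolík, Generalizations of the $G_\delta$-property of complete metric spaces, Czechoslovak Math. J. **10**, 359–379 (1960)
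13. A.H. Hamel, C. Zălinescu, Minimal element theorems revisited, arXiv:1805.12193
14. G. Isac, Sur l'existence de l'optimum de Pareto, Riv. Mat. Univ. Parma (4) **9**, 303–325 (1983)
15. J.E. Jayne, C.A. Rogers, Borel selectors for upper semi-continuous set-valued maps, Acta Math. **155**, 41–79 (1985)
16. K. Keimel, W. Roth, Ordered Cones and Approximation, Lecture Notes in Math., vol. 1517, Springer, Berlin (1992)
17. N. Mizoguchi, A generalization of Brøndsted's results and its applications, Proc. Amer. Math. Soc. **108**, 707–714 (1990)
18. N.K. Ribarska, Internal characterization of fragmentable spaces, Mathematika **34**, 243–257 (1987)
19. M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361
20. A.H. Stone, Paracompactness and product spaces, Bull. Amer. Math. Soc. **54**, 977–982 (1948)
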